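# Dimension-Free Convergence of Gradient Flow for Wide Quadratic Networks with Random Output Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove global convergence rates for noiseless gradient flow on shallow quadratic networks whose output weights are positive, random and not trained. The loss is any convex function of the predictor whose value and gradient stay bounded along the trajectory. Suppose that the law of the output weights has a component spread over the whole half-line, such as an exponential one. Then the flow satisfies an $O(1/t)$ relative-entropy bound, as matrix exponentiated gradient does, against every predictor of bounded operator norm. This holds on any fixed time horizon, once the width is a large enough multiple of the dimension.

We apply the bound to the extensive-width teacher–student model with Gaussian sensing matrices, at large width ratio. With a trace penalty, the flow approaches the loss and test error of the global minimizer in a time independent of the dimension. Without penalty or label noise, we prove that the perfect recovery threshold has the value that Martin, Biroli and Bach conjectured for wide students with equal output weights. Below it, the test error stays bounded away from zero at all times. The proofs rest on a multivariate Golden–Thompson inequality with real exponents. They do not cover networks whose output weights are all equal.

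## 1 Introduction

Much of the theory of wide neural networks describes global minimizers of the training loss. It applies to training only if gradient methods reach these minimizers in a reasonable time. The absence of spurious local minima does not ensure this, because a trajectory can be delayed exponentially long by saddle points (Du et al., 2017).

**The order of limits.** Martin, Biroli and Bach (2026) meet this difficulty for quadratic networks with $m\asymp d$ neurons and $n\asymp d^2$ samples. Their mean-field equations describe the limit $d\to\infty$ at fixed time, whereas global convergence is known for $t\to\infty$ at fixed $d$. They connect the two by a steady-state assumption. It remains open in their work whether the dynamics attains the static predictions in a time of order one.

**Recovery without regularization.** They also conjecture the number of samples that unregularized gradient flow needs to recover a teacher of rank $\kappa^*d$. For wide students, the conjectured threshold is
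$$\alpha_{\rm inter}=\frac12-\frac{(1-\kappa^*)^2}{4}.\tag{1}$$
Below it there are many interpolators, and the teacher is one of them. The landscape alone therefore cannot show that recovery fails. One has to control the whole trajectory, uniformly in $d$.

**Output weights as a spectral parameter.** We address both questions for networks with unequal output weights. A neuron with output weight $a$ solves $\dot w=aM(t)w$, where the symmetric matrix $M(t)$ is shared by all neurons. The propagator of this equation is an entire function of $a$, and it is unitary when $a$ is imaginary. If the loss stays above its minimum, convexity forces $\int M\,dt$ to have large positive eigenvalues. For one value of $a$, this need not make any neuron grow, since the matrices $M(t)$ do not commute. We show that analyticity forces growth on average over $a$.

### 1.1 Related Works

Chizat and Bach (2018) prove that mean-field gradient flow is globally optimal if it converges, without giving a rate. Chizat (2022) obtains quantitative guarantees when the directions of the neurons move much more slowly than their norms. For the factorization of Burer and Monteiro (2003), rates follow from added noise (Jin et al., 2017), or from restricted isometry and a small initialization (Li et al., 2018; Stöger and Soltanolkotabi, 2021). Zhang and Peyré (2026) prove exponential convergence for two-layer linear networks, where the predictor has no positivity constraint. We know of no earlier dimension-free rate for the noiseless positive semidefinite flow with a general convex loss.

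When all gradients commute, the flow is a mirror descent (Gunasekar et al., 2017; Amid and Warmuth, 2020). This equivalence is lost for non-commuting parametrizations (Li et al., 2022). We recover the guarantee of matrix mirror descent (Tsuda et al., 2005) without the equivalence.

Our main tool is closest to the multivariate trace inequalities of Sutter et al. (2017) and their log-majorization form (Hiai et al., 2017). From these works we take the use of complex analysis in the exponent, and of exterior powers. Their exponents $1+is$ are complex, while a network only supplies real ones. Bounding the growth of matrix products through analyticity in a parameter also recalls Herman (1983).

In the teacher–student model, Erba et al. (2025) computed the statistics of the global minimizer and obtained (1) as the threshold for uniqueness of the interpolator. Our results concern the trajectory.

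### 1.2 Contributions

Throughout, the output weights are random and frozen.

**1. A dimension-free rate at extensive width.** For convex losses with bounded value and normalized gradient, the excess loss over any predictor of bounded operator norm is $O(1/t)$ up to time $T$, when $m\ge\kappa_0(T)\,d$ (Theorem 1). An arbitrarily small fixed fraction of exponentially distributed output weights suffices.

**2. Polynomial width and time.** If the gradient is bounded in operator norm and the output weights are uniform on $[0,1]$, the width and time needed are polynomial in the inverse accuracy (Theorem 2).

**3. Static predictions in a time of order one.** With Gaussian sensing matrices and a trace penalty, the flow approaches the loss and test error of the global minimizer, with an error that vanishes as $m/d$ grows (Theorem 3).

**4. The perfect recovery threshold.** With Gaussian sensing matrices, no penalty, no noise and $m/d$ large enough, the threshold is (1) at every fixed initialization scale (Theorem 4).

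**5. A Golden–Thompson inequality with real exponents**, for any number of matrices (Theorem 5).

## 2 Setting

### 2.1 Notation and Conventions

Let $\tau=\frac1d\operatorname{tr}$. For matrices with $d$ rows, set $\langle A,B\rangle=\tau(AB^\top)$ and $\|A\|_2^2=\langle A,A\rangle$. Gradients are taken for this inner product. The Euclidean norm of a vector is $|x|$. Eigenvalues $\lambda_j$ and singular values $s_j$ are listed in decreasing order. For $Z\succeq0$ and $c>0$, the normalized relative entropy is
$$D(Z\,\|\,cI)=\tau\big(Z\log(Z/c)-Z\big)+c .$$
"With high probability" means with probability tending to one as $d\to\infty$.

### 2.2 Model and Optimization

A quadratic network has hidden weights $W=(w_1,\dots,w_m)\in\mathbb R^{d\times m}$ and output weights $a_i>0$. Its predictions are linear in
$$Z=\sum_{i=1}^m a_iw_iw_i^\top=WD_aW^\top,\qquad D_a=\operatorname{diag}(a_1,\dots,a_m).$$
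A *loss* is a convex $C^2$ function $F$ on symmetric matrices that is nonnegative on the positive semidefinite cone. We study gradient flow on $W$:
$$\dot W=-2\,\nabla F(Z)\,WD_a,\qquad W_{ij}(0)\overset{\rm iid}\sim\mathcal N(0,\gamma/m).\tag{2}$$
The initialization is independent of the output weights. Along the flow,
$$\frac{d}{dt}F(Z)=-\|\dot W\|_2^2,\tag{3}$$
so the solution exists for all time. This is the model of Martin et al. (2026, Section 3.1.2) with the second layer frozen. Their main model has all $a_i=1$.

Define the probability density
$$\rho(a)=\frac{2a}{(1+a^2)^2},\qquad a>0,$$
which has mean $\pi/2$. Set $\bar\gamma=\pi\gamma/2$.

**Assumption 1 (Output weights).** The $a_i$ are i.i.d. with a law $\nu$ on $(0,\infty)$. There is a function $g>0$ with $\nu(da)\ge g(a)\,da$ and $\int\rho\,|\log(\rho/g)|<\infty$. We write $K_\nu=\int\rho\log(\rho/g)$.

The law $\nu=(1-p)\delta_1+p\,\mathrm{Exp}(1)$ qualifies for every $p\in(0,1]$. The law with density $\rho$ has $K_\nu=0$.

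### 2.3 High-Dimensional Limit

The next assumption is used only in Theorems 3 and 4.

**Assumption 2 (Teacher–student model).**

- We have $n/d^2\to\alpha>0$ and $m=\lceil\kappa d\rceil$, and $\nu$ has a finite second moment.
- The teacher $Z^*\succeq0$ is deterministic, with $\operatorname{rank}(Z^*)/d\to\kappa^*\in(0,1)$. Its nonzero eigenvalues lie in a fixed interval $[\theta,1/\theta]$.
- The sensing matrices $X_1,\dots,X_n$ are i.i.d. GOE, with entry variances $(1+\delta_{ij})/d$. The labels are $z_k=\operatorname{tr}(X_kZ^*)+\sqrt\Delta\,\zeta_k$, with independent standard Gaussian $\zeta_k$. The data are independent of $a$ and $W(0)$.

The loss and the test error are
$$F_\lambda(Z)=\frac1{4n}\sum_{k=1}^n\big(\operatorname{tr}(X_kZ)-z_k\big)^2+\lambda\,\tau(Z),\qquad \mathrm{MSE}(Z)=\|Z-Z^*\|_2^2 .$$
The penalty is proportional to $\sum_i a_i|w_i|^2$. It reduces to ordinary weight decay when all $a_i=1$.

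## 3 Main Results

### 3.1 Convergence at Extensive Width

For a comparison matrix $Z'\succeq0$, define
$$J_t(Z')=\int_0^t\big\langle\nabla F(Z(s)),\,Z(s)-Z'\big\rangle\,ds .$$
By convexity and (3),
$$t\,\big(F(Z(t))-F(Z')\big)\le J_t(Z').\tag{4}$$

**Theorem 1.** *Let Assumption 1 hold, and fix $\gamma,L,R,T,\varepsilon>0$. There are $\kappa_0,c>0$ such that, for all $d\ge1$ and $m\ge\kappa_0d$, the following holds with probability at least $1-e^{-cm}$.*

*Let $F$ be any loss with $F(Z(0))\le L$ and $\|\nabla F(Z(t))\|_2\le L$ on $[0,T]$. Then for all $0\preceq Z'\preceq RI$ and $t\le T$,*
$$t\,\big(F(Z(t))-F(Z')\big)\le J_t(Z')\le\frac{D(Z'\,\|\,\bar\gamma I)+K_\nu\,\tau(Z')}{2\pi}+\varepsilon .\tag{5}$$

When $\nu$ has density $\rho$, we have $K_\nu=0$ and $\bar\gamma I=\mathbb EZ(0)$. Up to $\varepsilon$ and a change of time unit, (5) is then exactly the classical bound for the matrix exponentiated gradient flow $\frac d{dt}\log Z=-\nabla F(Z)$.

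The event in the theorem does not depend on $F$ or $Z'$. No isometry, strong convexity or small initialization is assumed. The ratio $\kappa_0$ is independent of $d$, but our proof makes it at least exponentially large in $T$.

### 3.2 Polynomial Width and Time

A stronger bound on the gradient removes this exponential dependence.

**Theorem 2.** *Let the $a_i$ be i.i.d. uniform on $[0,1]$, and let $L,T>0$ and $\delta\in(0,1)$. There is a universal constant $C$ such that, if*
$$m\ge C(1+LT)^2\,d\,\log\frac{2(1+LT)d}{\delta},$$
*the following holds with probability at least $1-\delta$. For every loss with $\|\nabla F(Z(t))\|_{\rm op}\le L$ on $[0,T]$, every $Z'\succeq0$ and every $t\in(0,T]$,*
$$F(Z(t))-F(Z')\le\frac{\gamma}{2t}+C\,\tau(Z')\sqrt{\frac Lt\,\log\Big(2+d+LT+\frac{\tau(Z')}\gamma\Big)} .$$

For example, let $dF(Z)$ be the logistic empirical risk of the predictor $x\mapsto x^\top Zx$. Take any labeled data with $\frac1n\sum_kx_kx_k^\top\preceq I$. Then (2) is ordinary gradient flow on this risk, and $L=1$. With $\gamma=1/d$, the flow comes within $\varepsilon$ of the best network with $\operatorname{tr}Z'=O(1)$. It needs time $\tilde O(\varepsilon^{-2})$ and width $\tilde O(d\,\varepsilon^{-4})$, where $\tilde O$ hides logarithmic factors.

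### 3.3 Regularized Dynamics

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $\lambda,\gamma>0$ and $\Delta\ge0$. Let $\hat Z$ minimize $F_\lambda$ over $Z\succeq0$. There is a constant $C$ with the following property. For each $\varepsilon>0$ there are $\kappa_0,t_0$ such that, for every $\kappa\ge\kappa_0$, with high probability,*
$$F_\lambda(Z(t))-F_\lambda(\hat Z)\le\frac Ct+\varepsilon\quad\text{for all }t>0,$$
$$\big|\mathrm{MSE}(Z(t))-\mathrm{MSE}(\hat Z)\big|\le\varepsilon\quad\text{for all }t\ge t_0 .$$

The loss and test error of $\hat Z$ are the static quantities studied by Erba et al. (2025). Martin et al. (2026, Section 3.2) recover them for $\kappa\ge1$ from their steady-state assumption. Theorem 3 shows that the flow attains them, up to $\varepsilon$, without any assumption on the dynamics. It makes no statement about the response kernel.

### 3.4 Unregularized Dynamics

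**Theorem 4.** *Let Assumptions 1 and 2 hold, with $\lambda=\Delta=0$ and any $\gamma>0$.*

1. *Let $\alpha>\alpha_{\rm inter}$. There is a constant $C$, and for each $\varepsilon>0$ a ratio $\kappa_0$, such that for every $\kappa\ge\kappa_0$, with high probability,*
$$\mathrm{MSE}(Z(t))\le\frac Ct+\varepsilon\quad\text{for all }t>0,\qquad\lim_{t\to\infty}Z(t)=Z^* .$$
2. *Let $\alpha<\alpha_{\rm inter}$. There are $c,C,\kappa_0>0$ such that for every $\kappa\ge\kappa_0$, with high probability,*
$$F_0(Z(t))\le Ce^{-ct}\qquad\text{and}\qquad\mathrm{MSE}(Z(t))\ge c\qquad\text{for all }t\ge0 .$$

The second statement holds at a fixed width ratio and uniformly in time, so it does not depend on the order of the limits. Below the threshold, the flow interpolates exponentially fast and ends at a macroscopic distance from the teacher.

## 4 A Golden–Thompson Inequality with Real Exponents

Let $M$ be a piecewise continuous function from $[0,T]$ to real symmetric $d\times d$ matrices. For $a\in\mathbb C$, let $\Phi_a(t,s)$ solve
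$$\partial_t\Phi_a=aM(t)\Phi_a,\qquad\Phi_a(s,s)=I,$$
and write $\Phi_a(t)=\Phi_a(t,0)$.

**Theorem 5.** *For every $1\le r\le d$,*
$$\sum_{j\le r}\lambda_j\Big(\int_0^TM(t)\,dt\Big)\le\frac2\pi\int_0^\infty\rho(a)\sum_{j\le r}\log s_j\big(\Phi_a(T)\big)\,da .\tag{6}$$

Equality holds when the $M(t)$ commute. The function $\frac2\pi a\rho(a)$ is a probability density. Weak majorization and Jensen's inequality therefore give, for symmetric $H_1,\dots,H_k$,
$$\operatorname{tr}e^{H_1+\dots+H_k}\le\frac4\pi\int_0^\infty\frac{a^2}{(1+a^2)^2}\,\operatorname{tr}\big|e^{aH_k}\cdots e^{aH_1}\big|^{1/a}\,da .$$

**A single exponent does not suffice.** Take non-commuting $H_1,H_2$. Put $B=e^{H_2}e^{H_1}$ and $H_3=-\frac12\log(BB^\top)$, so that $e^{H_3}B$ is orthogonal. The sum $H_1+H_2+H_3$ has zero trace. It is nonzero, by the equality case of the Golden–Thompson inequality. Repeating these three factors keeps $\Phi_1$ bounded, while $\lambda_1(\int M)$ grows linearly. This is why our method needs unequal output weights.

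## 5 Conclusion and Perspectives

Unequal output weights let a quadratic network respond to its time-averaged gradient, even when the gradients do not commute. This gives dimension-free rates and a sharp recovery threshold at large width ratio.

The case $\nu=\delta_1$, in which the conjecture of Martin et al. was stated, remains open. So does the narrow-student branch of that conjecture. We also do not know whether the error $\varepsilon$ in Theorem 3 can be removed at a fixed $\kappa$, or whether the method extends to a trained second layer.

## References

- E. Amid and M. Warmuth. Reparameterizing mirror descent as gradient descent. *NeurIPS*, 2020.
- B. Bah, H. Rauhut, U. Terstiege and M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Inf. Inference*, 2022.
- R. P. Boas. *Entire Functions*. Academic Press, 1954.
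- S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 2003.
- L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. *Math. Program.*, 2022.
- L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.
- V. Erba, E. Troiani, L. Zdeborová and F. Krzakala. The nuclear route: sharp asymptotics of ERM in overparameterized quadratic networks. arXiv:2505.17958, 2025.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
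- S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur and N. Srebro. Implicit regularization in matrix factorization. *NeurIPS*, 2017.
- M. Herman. Une méthode pour minorer les exposants de Lyapounov. *Comment. Math. Helv.* 58, 1983.
- F. Hiai, R. König and M. Tomamichel. Generalized log-majorization and multivariate trace inequalities. *Ann. Henri Poincaré*, 2017.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- Y. Li, T. Ma and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. *COLT*, 2018.
- Z. Li, T. Wang, J. Lee and S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. *NeurIPS*, 2022.
- S. Martin, G. Biroli and F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483, 2026.
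- D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.
- D. Sutter, M. Berta and M. Tomamichel. Multivariate trace inequalities. *Comm. Math. Phys.*, 2017.
- C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- K. Tsuda, G. Rätsch and M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.
- S. Y. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

## A Guide to the Appendices and Technical Background

Appendix B proves Theorem 5. Appendix C proves Theorems 1 and 2. Appendix D collects static properties of the Gaussian model, and Appendix E proves Theorems 3 and 4. We use the following known results.

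**Half-plane representation** (Boas, 1954, Section 6.5). Let $h\not\equiv0$ be entire of exponential type and bounded on the imaginary axis. Let $\omega_j$ be its zeros with positive real part. Then there is $c\in\mathbb R$ such that, for $a>0$,
$$\log|h(a)|=ca-\sum_j\log\Big|\frac{a+\bar\omega_j}{a-\omega_j}\Big|+\frac1\pi\int_{\mathbb R}\frac{a\,\log|h(iy)|}{a^2+y^2}\,dy .\tag{7}$$

**Gaussian matrices** (Davidson and Szarek, 2001). Let $p\ge r$. With probability at least $1-2e^{-u^2/2}$, all singular values of a $p\times r$ standard Gaussian matrix lie within $\sqrt r+u$ of $\sqrt p$.

**Matrix Chernoff bound** (Tropp, 2012). Consider a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $b$. If its expectation is $\succeq\mu I$, then the sum is $\succeq\mu I/2$ with probability at least $1-pe^{-\mu/(8b)}$.

**Analytic gradient flows** (see Bah et al., 2022). A bounded trajectory of the gradient flow of a real analytic function converges, by the theorem of Łojasiewicz. The initial points that converge to a critical point with a negative Hessian eigenvalue form a null set.

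The Gaussian min–max theorem is stated in Appendix D.

## B Proof of the Golden–Thompson Inequality

Let $k(a)=\frac{4a}{\pi(1+a^2)^2}$ for $a\in\mathbb R$. This function is odd, equals $\frac2\pi\rho$ on $(0,\infty)$, and satisfies $\int_0^\infty ak(a)\,da=1$. Moreover $k=-2p'$, where $p(a)=1/(\pi(1+a^2))$.

**Two integrals.** Let $\omega=x+iy$ with $x,y>0$. By oddness and integration by parts,
$$\int_0^\infty k(a)\log\Big|\frac{a+\bar\omega}{a-\omega}\Big|\,da=-\int_{\mathbb R}k(a)\log|a-\omega|\,da=2\operatorname{Re}\int_{\mathbb R}\frac{p(a)}{\omega-a}\,da=2\operatorname{Re}\frac1{\omega+i}.$$
By symmetry and continuity in $y$, we obtain for all $x>0$ and $y\in\mathbb R$
$$\int_0^\infty k(a)\log\Big|\frac{a+\bar\omega}{a-\omega}\Big|\,da=\frac{2x}{x^2+(1+|y|)^2}\le\frac{2x}{|\omega|^2}.\tag{8}$$
Partial fractions give
$$\int_0^\infty k(a)\,\frac a{a^2+y^2}\,da=\frac1{(1+|y|)^2}\le\frac1{y^2}.\tag{9}$$
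In both (8) and (9), the upper bound is the derivative at $a=0$ of the function integrated against $k$.

**The case $r=1$.** Let $\mu=\lambda_1(\int_0^TM)$, with unit eigenvector $v$, and set $h(a)=v^\top\Phi_a(T)v$. The Dyson series shows that $h$ is entire, with $h(0)=1$ and $h'(0)=\mu$. Since $M$ is symmetric,
$$\partial_t|\Phi_av|^2=2\operatorname{Re}(a)\,(\Phi_av)^*M\,\Phi_av .$$
Hence $|h(a)|\le e^{\sigma|\operatorname{Re}a|}$, where $\sigma=\int_0^T\|M\|_{\rm op}$. In particular $|h|\le1$ on the imaginary axis.

By (7), the function $Q(a)=ca-\log|h(a)|$ is a nonnegative superposition of the nonnegative functions integrated in (8) and (9). Apply Fatou's lemma, then (8), (9) and Tonelli's theorem:
$$c-\mu=\lim_{a\downarrow0}\frac{Q(a)}a\ge\sum_j\frac{2\operatorname{Re}\omega_j}{|\omega_j|^2}+\frac1\pi\int_{\mathbb R}\frac{-\log|h(iy)|}{y^2}\,dy\ge\int_0^\infty k\,Q .$$
The last integral equals $c-\int_0^\infty k\log|h|$. Therefore
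$$\mu\le\int_0^\infty k(a)\log|h(a)|\,da\le\int_0^\infty k(a)\log s_1(\Phi_a(T))\,da .$$

**General $r$.** Apply the case $r=1$ to the exterior power $\wedge^r\Phi_a$. It is the propagator of the symmetric operator $M^{[r]}$ by which $M$ acts on $\wedge^r\mathbb R^d$ as a derivation. The map $M\mapsto M^{[r]}$ is linear, and
$$\lambda_1(M^{[r]})=\sum_{j\le r}\lambda_j(M),\qquad s_1(\wedge^r\Phi_a)=\prod_{j\le r}s_j(\Phi_a).$$
This proves (6). The integrals converge because $|\log s_j(\Phi_a)|\le a\sigma$. ∎

## C Proofs of the Convergence Rates

Set $M(t)=-2\nabla F(Z(t))$ and $Y(t)=\int_0^tM$. Then $w_i(t)=\Phi_{a_i}(t)\,w_i(0)$. Since $\frac d{dt}\|W\|_2^2=-4\langle\nabla F(Z),Z\rangle$,
$$J_t(Z')=\frac{\|W(0)\|_2^2-\|W(t)\|_2^2}4+\frac12\langle Y(t),Z'\rangle .\tag{10}$$
Theorem 5 bounds the last term by the growth of $\Phi_a(t)$ over a continuum of values of $a$. It remains to show that finitely many neurons detect this growth. This requires an argument because $M$ depends on the neurons.

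### C.1 From Propagators to Neurons

In this subsection $F$ satisfies the hypotheses of Theorem 1 and $t\le T$. We write $s_j(a)=s_j(\Phi_a(t))$.

The growth bound for $\wedge^r\Phi_a$ gives $\sum_{j\le r}\log s_j(a)\le a\int_0^t\sum_{j\le r}\lambda_j(M)$. By Cauchy–Schwarz, for $q\le d$,
$$\frac1d\sum_{j\le q}\log^+s_j(a)\le2aLT\sqrt{q/d}.\tag{11}$$

Fix an integer $A\ge2$ and $\delta\in(0,\frac12]$. Set $q=\lfloor\delta d\rfloor$ and $\Lambda=\exp((4AL+1)T/\delta)$. Choose $\ell\le\delta^2/(\Lambda A^2L)$ such that $1/(A\ell)$ is an integer. Partition $[1/A,A)$ into half-open intervals of length $\ell$, called *windows*. For a window $U$, let $W_U$ consist of the columns $w_i$ with $a_i\in U$.

**Lemma 1.** *For every window $U$ and every $a\in U$, we can write*
$$W_U(t)=\Phi_a(t)W_U(0)+E+N,\qquad\|E\|_2^2\le\delta^2\ell,\qquad\operatorname{rank}N\le q .$$

*Proof.* Each column satisfies $\dot w_i=aMw_i+(1-a/a_i)\dot w_i$, and $|1-a/a_i|\le A\ell$. By Duhamel's formula and (3),
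$$W_U(t)-\Phi_a(t)W_U(0)=\int_0^t\Phi_a(t,s)B(s)\,ds,\qquad\int_0^t\|B\|_2^2\le A^2\ell^2L .$$
The Gramian $\Gamma(t)=\int_0^t\Phi_a(t,s)\Phi_a(t,s)^\top ds$ solves $\dot\Gamma=a(M\Gamma+\Gamma M)+I$. Thus
$$\frac d{dt}\tau\log(I+\Gamma)=2a\,\tau\big(M\Gamma(I+\Gamma)^{-1}\big)+\tau\big((I+\Gamma)^{-1}\big)\le4AL+1 .$$
It follows that $\Gamma(t)$ has at most $\delta d$ eigenvalues above $\Lambda$.

Let $P$ be the spectral projection of $\Gamma(t)$ for $[0,\Lambda]$. Define $E$ and $N$ by applying $P$ and $I-P$ to the Duhamel integral. Then $\operatorname{rank}N\le q$. The map $b\mapsto P\int_0^t\Phi_a(t,s)b(s)\,ds$, from $L^2([0,t];\mathbb R^d)$ to $\mathbb R^d$, has squared norm $\|P\Gamma P\|_{\rm op}\le\Lambda$. Hence $\|E\|_2^2\le\Lambda A^2\ell^2L\le\delta^2\ell$. ∎

Put $\gamma_U=(1-\delta)\gamma\int_Ug>0$. Let $\mathcal E(A,\delta)$ be the event
$$\|W(0)\|_2^2\le\gamma+\delta,\qquad W_U(0)W_U(0)^\top\succeq\gamma_UI\quad\text{for every window }U .$$
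The number of windows does not depend on $d$ or $m$. With probability $1-e^{-\Omega(m)}$, each window $U$ contains at least $(1-\delta/2)\,m\int_Ug$ output weights. The singular value bound for Gaussian matrices then gives $\kappa_0,c>0$ such that $\mathbb P(\mathcal E(A,\delta))\ge1-e^{-cm}$ whenever $m\ge\kappa_0d$.

**Lemma 2.** *On $\mathcal E(A,\delta)$,*
$$\gamma\int_{1/A}^Ag(a)\,\frac1d\sum_{j>q}s_j(a)^2\,da\le\frac{(1+\delta)\|W(t)\|_2^2+2A\delta}{1-\delta}.$$

*Proof.* For $a\in U$, Lemma 1 and Weyl's inequality give
$$\sqrt{\gamma_U}\,s_{j+q}(a)\le s_{j+q}\big(\Phi_a(t)W_U(0)\big)\le s_j\big(W_U(t)-E\big).$$
Summing the squares,
$$\frac{\gamma_U}d\sum_{j>q}s_j(a)^2\le(1+\delta)\|W_U(t)\|_2^2+2\delta\ell .$$
Average over $a\in U$ with weight $g$, and sum over the windows. ∎

### C.2 Proof of Theorem 1

Let $y_1\ge\dots\ge y_d\ge0$ be the eigenvalues of $Z'$. Von Neumann's trace inequality, Theorem 5 and summation by parts give
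$$\frac12\langle Y(t),Z'\rangle\le\frac1{2\pi}\int_0^\infty\rho(a)\,\frac1d\sum_{j=1}^dy_j\log s_j(a)^2\,da .\tag{12}$$
By (11), the terms with $a\notin[1/A,A)$ or $j\le q$ contribute at most
$$\frac{2RLT}\pi\int_{a\notin[1/A,A)}a\rho(a)\,da+RLT\sqrt\delta .\tag{13}$$

For the other terms, use Fenchel's inequality
$$y\log s^2\le bs^2+y\log(y/b)-y,\qquad\text{with }b=\bar\gamma\,g(a)/\rho(a).$$
Since $\bar\gamma/(2\pi)=\gamma/4$, the terms $bs^2$ contribute one quarter of the left side of Lemma 2. By (3), $\|W(t)\|_2\le\|W(0)\|_2+\sqrt{LT}$. On $\mathcal E(A,\delta)$, this contribution is therefore at most
$$\tfrac14\|W(t)\|_2^2+C_A\delta,\tag{14}$$
where $C_A$ depends only on $A,\gamma,L,T$.

The remaining terms contribute
$$\frac1{2\pi}\int_{1/A}^A\rho(a)\,\frac1d\sum_{j>q}\Big(y_j\log\frac{y_j}{\bar\gamma}-y_j+y_j\log\frac{\rho(a)}{g(a)}\Big)\,da .\tag{15}$$
Each summand is bounded in absolute value by a constant times $1+|\log(\rho/g)|$, which is integrable against $\rho$. As $A\to\infty$ and $\delta\to0$, the expression (15) therefore tends to
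$$\frac{D(Z'\,\|\,\bar\gamma I)-\bar\gamma+K_\nu\tau(Z')}{2\pi},$$
uniformly in $d$ and in $0\preceq Z'\preceq RI$.

Insert (12)–(15) into (10). The terms in $\|W(t)\|_2^2$ cancel, and $\frac14\|W(0)\|_2^2\le\bar\gamma/(2\pi)+\delta$. Choosing $A$ large and then $\delta$ small gives (5) on $\mathcal E(A,\delta)$. ∎

### C.3 Proof of Theorem 2

Let $N=\lceil2e^2LT\rceil$. Let $\psi(a)\in\mathbb R^{N+1}$ list the orthonormal Legendre polynomials on $[0,1]$ of degree at most $N$, so that $|\psi(a)|\le N+1$.

**A sampling inequality.** Consider the independent vectors
$$\psi(a_i)\otimes w_i(0)\,\mathbf 1\{|w_i(0)|^2\le8\gamma d/m\}.$$
Their squared norms are at most $8(N+1)^2\gamma d/m$. A standard Gaussian $\xi\in\mathbb R^d$ satisfies
$$\mathbb E\,|\xi|^2\mathbf 1\{|\xi|^2>8d\}\le\mathbb E|\xi|^4/(8d)\le3d/8 .$$
So the second moment matrices of these vectors sum to at least $\frac58\gamma I$.

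We apply the matrix Chernoff bound and a $\chi^2$ tail bound. With probability at least $1-\delta$, we have $\|W(0)\|_2^2\le2\gamma$, and every $\mathbb R^d$-valued polynomial $P$ of degree at most $N$ satisfies
$$\sum_i\big(P(a_i)^\top w_i(0)\big)^2\ge\frac\gamma4\int_0^1|P|^2\ge\frac{\gamma}{4(N+1)^2}\max_{[0,1]}|P|^2 .\tag{16}$$

**A bound on the propagators.** We may assume $J_t(Z')\ge0$, since otherwise (4) proves the claim. Then (10) gives $\|W(t)\|_2^2\le2\gamma+4Lt\,\tau(Z')$.

For a unit vector $v$, let $P$ be the Taylor polynomial of degree $N$ of $a\mapsto\Phi_a(t)^\top v$. On $[0,1]$, the remainder is at most $\sum_{j>N}(2LT)^j/j!\le1$. Since $v^\top\Phi_{a_i}(t)w_i(0)=v^\top w_i(t)$, the left side of (16) is at most $d\,(\|W(t)\|_2+\|W(0)\|_2)^2$. Hence
$$u:=\max_{a\in[0,1]}\log\|\Phi_a(t)\|_{\rm op}\le C\log\big(2+d+LT+\tau(Z')/\gamma\big).$$
Note that $u\ge0$, because $\Phi_0=I$.

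**Conclusion.** Apply Theorem 5 to $xM$, with $x>0$, and change variables. For $a>1$, use $\log\|\Phi_a(t)\|_{\rm op}\le2aLt$. This gives
$$\lambda_1(Y(t))\le\frac4\pi\int_0^\infty\frac{ax}{(a^2+x^2)^2}\log\|\Phi_a(t)\|_{\rm op}\,da\le\frac{2u}{\pi x}+\frac{8Ltx}\pi .$$
Optimizing over $x$ gives $\lambda_1(Y(t))\le\frac8\pi\sqrt{Ltu}$. Since $\langle Y(t),Z'\rangle\le\lambda_1(Y(t))\,\tau(Z')$, the theorem follows from (4) and (10). ∎

## D Static Properties of the Gaussian Model

This appendix uses standard Gaussian comparison arguments, under Assumption 2. Let $\mathcal A(Z)=(\operatorname{tr}(X_kZ)/\sqrt{2n})_{k\le n}$. In an orthonormal basis for $\langle\cdot,\cdot\rangle$, this map has i.i.d. $\mathcal N(0,1/n)$ entries. In particular, its operator norm is bounded with high probability.

Take independent $\xi\sim\mathcal N(0,I_n)$, $\xi_0\sim\mathcal N(0,1)$ and a GOE matrix $\mathcal G$. Define
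$$r(Z)=\sqrt{\|Z-Z^*\|_2^2+\Delta/2},$$
$$\varphi(Z)=\frac1{\sqrt n}\Big(|\xi|\,r(Z)-\frac d{\sqrt2}\langle\mathcal G,Z-Z^*\rangle-\xi_0\sqrt{\Delta/2}\Big),$$
$$f(Z)=\tfrac12\varphi(Z)_+^2+\lambda\tau(Z).$$
The Gaussian min–max theorem (Gordon, 1988; Thrampoulidis et al., 2015) gives the following. For every deterministic compact set $\mathcal K$ and every $x\in\mathbb R$,
$$\mathbb P\big(\min_{\mathcal K}F_\lambda<x\big)\le2\,\mathbb P\big(\min_{\mathcal K}f\le x\big).\tag{17}$$
If $\mathcal K$ is also convex, then
$$\mathbb P\big(\min_{\mathcal K}F_\lambda>x\big)\le2\,\mathbb P\big(\min_{\mathcal K}f\ge x\big).\tag{18}$$

We have $d/\sqrt{2n}\to1/\sqrt{2\alpha}$. We work on the high-probability event where $\|\mathcal G\|_{\rm op}\le3$, $|\xi|/\sqrt n=1+o(1)$, and both $\xi_0/\sqrt n$ and $\langle\mathcal G,Z^*\rangle$ are $o(1)$.

**Lemma 3.** *Let $\lambda=\Delta=0$. There are positive constants for which the following hold with high probability.*

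1. *If $\alpha>\alpha_{\rm inter}$, then $F_0(Z)\ge c\,\mathrm{MSE}(Z)$ for all $Z\succeq0$.*
2. *If $\alpha<\alpha_{\rm inter}$, there is $Z_1$ with $c_1I\preceq Z_1\preceq R_1I$ and $F_0(Z_1)=o(1)$.*
3. *If $\alpha<1/2$, then $\|(I-P)\mathcal A^*v\|_2\ge c|v|$ for all $v\in\mathbb R^n$ and all orthogonal projections $P$ of rank at most $\delta_0d$.*

*Proof.* Use block notation for $\operatorname{range}Z^*\oplus\ker Z^*$. Let $\mathcal C$ be the cone of symmetric matrices $H$ with $H_{22}\succeq0$. The projection $B$ of $\mathcal G$ onto $\mathcal C$ is obtained by replacing $\mathcal G_{22}$ with its positive part. By the semicircle law,
$$\langle\mathcal G,B\rangle=\|B\|_2^2\longrightarrow1-\frac{(1-\kappa^*)^2}2=2\alpha_{\rm inter}.$$

*Part 1.* For $H\in\mathcal C$ with $\|H\|_2=1$, we have $\varphi(Z^*+H)\ge1-\sqrt{\alpha_{\rm inter}/\alpha}-o(1)$. Apply (17) to this set. The claim follows by homogeneity, since $Z-Z^*\in\mathcal C$ for every $Z\succeq0$.

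*Part 2.* Let $0<s\le\theta/6$. For a vector $v=(v_1,v_2)$,
$$v^\top(Z^*+sB)v\ge\tfrac\theta2|v_1|^2-6s|v_1||v_2|\ge-\frac{18s^2}\theta|v_2|^2 .$$
So the matrix $Z=Z^*+sB+(19s^2/\theta)I$ satisfies $(s^2/\theta)I\preceq Z\preceq R_1I$ for a constant $R_1$. Moreover,
$$\varphi(Z)=s\sqrt{2\alpha_{\rm inter}}\,\big(1-\sqrt{\alpha_{\rm inter}/\alpha}\big)+O(s^2)+o(1).$$
This is negative for a small fixed $s$. Set $c_1=s^2/\theta$, and apply (18) to $\{c_1I\preceq Z\preceq R_1I\}$.

*Part 3.* It suffices to treat rank $p=\lceil\delta_0d\rceil$. For fixed $P$, the map $S\mapsto S-PSP$ is an orthogonal projection onto a subspace of dimension $(1-\delta_0^2+o(1))\,d^2/2$. For small $\delta_0$, this exceeds $n$ by a fixed multiple of $d^2$. Hence, with probability at least $1-e^{-c'd^2}$,
$$\|\mathcal A^*v-P(\mathcal A^*v)P\|_2\ge c'|v|\qquad\text{for all }v,$$
where $c'$ does not depend on $\delta_0$.

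Rank-$p$ projections have an $\eta$-net in operator norm with at most $(6/\eta)^{pd}$ elements. Choose $\eta$ small in terms of $c'$ and the bound on $\|\mathcal A\|$. Then choose $\delta_0$ small enough for a union bound. The displayed inequality then holds for all $P$, with $c'/2$ in place of $c'$. Finally, $\|S-PSP\|_2^2\le2\|(I-P)S\|_2^2$ for symmetric $S$. ∎

**Lemma 4.** *Let $\lambda>0$. There is a constant $C_0$, and for each $\varepsilon>0$ there are $R,\varepsilon'>0$, such that the following hold with high probability.*

1. *Some $0\preceq Z'\preceq RI$ with $\|Z'\|_2\le C_0$ satisfies $F_\lambda(Z')\le F_\lambda(\hat Z)+\varepsilon$.*
2. *Every $Z\succeq0$ with $F_\lambda(Z)\le F_\lambda(\hat Z)+\varepsilon'$ satisfies $|\mathrm{MSE}(Z)-\mathrm{MSE}(\hat Z)|\le\varepsilon$.*

*Proof.* With high probability, every $Z\succeq0$ with $F_\lambda(Z)\le F_\lambda(0)+1$ lies in $\mathcal K=\{Z\succeq0:\tau(Z)\le C_1\}$, for a constant $C_1$. On $\mathcal K$, the term $\langle\mathcal G,Z-Z^*\rangle$ is bounded. So there is $C_0$ such that $f\ge f(0)+1$ on $\mathcal K\setminus\mathcal K_0$, where $\mathcal K_0=\mathcal K\cap\{\|Z\|_2\le C_0\}$.

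On any deterministic compact subset of $\mathcal K_0$, the quantity $\sqrt{\min f}$ is an $O(n^{-1/2})$-Lipschitz function of the underlying standard Gaussians. Each such minimum therefore concentrates around a deterministic value. Let $\mu_d$ be this value for $\mathcal K_0$. By (17) and (18), $F_\lambda(\hat Z)=\mu_d+o(1)$.

*Part 1.* Let $R\ge1/\theta$ and $Z\in\mathcal K_0$. Replace $Z$ by $Z-(Z-RI)_+$, its projection onto $\{Z\preceq RI\}$. This matrix is still in $\mathcal K_0$, and neither $r(Z)$ nor $\tau(Z)$ increases. The term $\langle\mathcal G,Z\rangle$ changes by at most $3\tau((Z-RI)_+)\le3C_0^2/R$. So $f$ increases by $O(1/R)$. Apply (18) to $\mathcal K_0\cap\{Z\preceq RI\}$.

*Part 2.* Let $Z^\circ$ minimize $f$ on $\mathcal K_0$, and set $b=\varphi(Z^\circ)_+$ and $r^\circ=r(Z^\circ)$. Comparison with $(1-s)Z^\circ$ as $s\downarrow0$ gives $\lambda\tau(Z^\circ)\le Cb$. The definition of $\varphi$ gives
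$$b\ge\big(\|Z^*\|_2^2-C\tau(Z^\circ)\big)_+^{1/2}-C\tau(Z^\circ)-o(1).$$
Together these imply $b\ge c>0$, and hence $r^\circ\ge c$.

The function $\varphi$ is a positively homogeneous, $C$-Lipschitz function of $u=(Z-Z^*,\sqrt{\Delta/2})$, whose norm is $r=r(Z)$. Let $u^\circ$ correspond to $Z^\circ$. For $Z\in\mathcal K_0$, first-order optimality of $Z^\circ$ gives
$$e:=f(Z)-f(Z^\circ)\ge b\,\frac{|\xi|}{\sqrt n}\Big(r-\frac{\langle u,u^\circ\rangle}{r^\circ}\Big)+\frac12\big(\varphi(Z)_+-b\big)^2 .$$
The squared distance from $u$ to $(r/r^\circ)u^\circ$ is $2r(r-\langle u,u^\circ\rangle/r^\circ)\le Ce$. By homogeneity, $|\varphi(Z)_+-br/r^\circ|\le C\sqrt e$. We also have $|\varphi(Z)_+-b|\le\sqrt{2e}$. Thus $|r-r^\circ|\le C\sqrt e$, and so
$$f(Z)-f(Z^\circ)\ge c\,\big(\mathrm{MSE}(Z)-\mathrm{MSE}(Z^\circ)\big)^2 .\tag{19}$$

Let $x_d$ be a median of $\mathrm{MSE}(Z^\circ)$, and set
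$$\mathcal K^\pm=\mathcal K\cap\{\pm(\mathrm{MSE}-x_d)\ge\varepsilon/2\}.$$
For each sign, (19) shows that $\min_{\mathcal K^\pm\cap\mathcal K_0}f\ge\mu_d+c\varepsilon^2/4-o(1)$ with probability at least $\frac12-o(1)$. By concentration, this holds with high probability. By (17), $\min_{\mathcal K^\pm}F_\lambda>F_\lambda(\hat Z)+\varepsilon'$ for some constant $\varepsilon'\in(0,1)$. Both $Z$ and $\hat Z$ therefore have test error within $\varepsilon/2$ of $x_d$. ∎

## E Proofs for the Teacher–Student Dynamics

We first check the hypotheses of Theorem 1, with a constant $L$ that does not depend on $\kappa\ge1$ or $T$. With high probability,
$$\|W(0)\|_{\rm op}^2\le C,\qquad\max_i|w_i(0)|^2\le Cd/m,\qquad\frac1m\sum_ia_i^2\le C .$$
Using $a_ia_j\le(a_i^2+a_j^2)/2$, we get
$$\|Z(0)\|_2^2=\frac1d\sum_{i,j}a_ia_j\big(w_i(0)^\top w_j(0)\big)^2\le\frac1d\sum_ia_i^2\,|W(0)^\top w_i(0)|^2\le C .$$
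So $F_\lambda(Z(0))$ is bounded. The gradient satisfies $\|\nabla F_\lambda\|_2\le\|\mathcal A\|\sqrt{2F_\lambda}+\lambda$, so by (3) it stays bounded along the flow.

### E.1 Proof of Theorem 3

Take $Z'$ from Lemma 4(1), with accuracy $\varepsilon/2$. Since $\|Z'\|_2\le C_0$, both $D(Z'\,\|\,\bar\gamma I)$ and $\tau(Z')$ are bounded independently of $\varepsilon$. Theorem 1, applied with error $1$, gives
$$F_\lambda(Z(t))-F_\lambda(\hat Z)\le C/t+\varepsilon/2\qquad\text{for }t\le T .$$
Choose $T=2C/\varepsilon$. For $t>T$, use the monotonicity of the loss. This proves the first claim.

For the second claim, apply the first with accuracy $\varepsilon'/2$. Then use Lemma 4(2), with $t_0=2C/\varepsilon'$. ∎

### E.2 Proof of Theorem 4 Above the Threshold

Apply Theorem 1 with $Z'=Z^*$, and then Lemma 3(1). With the monotonicity of the loss, this gives $\mathrm{MSE}(Z(t))\le C/\min(t,T)$. Take $T=C/\varepsilon$.

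It remains to identify the limit. We may assume $\kappa\ge2$. The trajectory is bounded, because $Z(t)$ is bounded and all $a_i>0$. Almost surely, it therefore converges to a critical point with positive semidefinite Hessian.

At this point, put $V=WD_a^{1/2}$ and $S=\nabla F_0(VV^\top)$. Criticality gives $SV=0$. Since $m>d$, there is a unit vector $u$ with $Vu=0$. The second derivative in the direction $vu^\top$ is a positive multiple of $v^\top Sv$, so $S\succeq0$. Thus $VV^\top$ minimizes $F_0$ over the positive semidefinite cone. By Lemma 3(1), it equals $Z^*$. ∎

### E.3 Proof of Theorem 4 Below the Threshold

The horizon $T$ is chosen at the end. The constants $c,C,h,y_0$ below do not depend on $T$ or $\kappa$. The parameter $\delta$ and the ratio $\kappa_0$ may depend on $T$.

**Step 1: bounds that are uniform in the horizon.** Take $Z_1$ from Lemma 3(2), with $R_1\ge1/\theta$. Theorem 1 gives $J_t(Z')\le C$ for all $0\preceq Z'\preceq2R_1I$ and $t\le T$. By (4), $J_t(Z_1)\ge-TF_0(Z_1)\ge-1$ with high probability. Identity (10) gives
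$$J_t(2Z_1)-2J_t(Z_1)=\frac{\|W(t)\|_2^2-\|W(0)\|_2^2}4,$$
$$J_t(Z_1-c_1I)-J_t(Z_1)=-\frac{c_1}2\,\tau(Y(t)).$$
We also apply (4) with $Z'=Z^*$. For $t\le T$, we obtain
$$\|W(t)\|_2^2\le C,\qquad\tau(Y(t))\ge-C,\qquad F_0(Z(T))\le C/T .\tag{20}$$

**Step 2: few singular values become small.** Fix $t\le T$. Work on $\mathcal E(2,\delta)$, with $\delta$ small enough that $4LT\sqrt\delta\le1$. For $a\in[1,2)$, Liouville's formula gives
$$\frac1d\sum_j\log s_j(a)=a\,\tau(Y(t))\ge-C .$$
By (11) and $\log^+s\le s^2$,
$$\frac1d\sum_j\log^+s_j(a)\le1+\frac1d\sum_{j>q}s_j(a)^2 .$$
Lemma 2 and (20) now yield
$$\int_1^2g(a)\,\frac1d\sum_j\log^+\frac1{s_j(a)}\,da\le C .$$
Let $\phi(a)$ be the fraction of the $s_j(a)$ that lie below $e^{-h}$. Then $\int_1^2g\phi\le C/h$.

In each window $U\subset[1,2)$, choose $a_U$ where $\phi$ is at most its $g$-weighted average over $U$. Set $x_U^2=\gamma_Ue^{-2h}/4$. All but $\phi(a_U)d$ of the $d$ singular values of $\Phi_{a_U}(t)W_U(0)$ are at least $2x_U$. The matrix $E$ of Lemma 1 has at most $d\delta^2\ell/x_U^2$ singular values above $x_U$. By Weyl's inequality, there is an orthogonal projection $P_U$ with
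$$W_U(t)W_U(t)^\top\succeq x_U^2(I-P_U),\qquad\tau(P_U)\le\phi(a_U)+\delta+\delta^2\ell/x_U^2 .$$
Summing over these windows,
$$\sum_U\gamma_U\,\tau(P_U)\le C/h+\gamma\delta+4\delta^2e^{2h},\qquad\Sigma:=\sum_U\gamma_U\ge\frac\gamma2\int_1^2g .$$

Let $\delta_1=\min\{\delta_0/2,(1-\kappa^*)/4\}$. Choose $h$ large, and then $\delta$ small, so that the first sum is at most $\delta_1\Sigma/2$. The matrix $\bar P=\Sigma^{-1}\sum_U\gamma_UP_U$ then has at most $\delta_1d$ eigenvalues above $1/2$.

Let $V$ consist of the columns $w_i$ with $a_i\in[1,2)$. Then $VV^\top\succeq\frac14e^{-2h}\Sigma\,(I-\bar P)$. Hence there is $y_0>0$, independent of $T$, such that
$$V(t)V(t)^\top\ \text{has at most }\delta_1d\text{ eigenvalues below }y_0,\qquad0\le t\le T .\tag{21}$$

**Step 3: continuation to all times.** Let $\mathcal U$ be the set of $W$ for which $VV^\top$ has at most $2\delta_1d$ eigenvalues below $y_0/4$. Two bounds hold on $\mathcal U$.

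First, $Z\succeq VV^\top$, while $Z^*$ has $(1-\kappa^*+o(1))d$ zero eigenvalues. The Hoffman–Wielandt inequality gives
$$\mathrm{MSE}(Z)\ge\big(1-\kappa^*-2\delta_1-o(1)\big)\,y_0^2/16\ge c .\tag{22}$$

Second, write $S=\nabla F_0(Z)=\mathcal A^*\mathcal A(Z-Z^*)$. Let $P$ be the spectral projection of $VV^\top$ for $[0,y_0/4)$. Since $\alpha<\alpha_{\rm inter}<1/2$, Lemma 3(3) applies, and
$$\|\dot W\|_2^2\ge4\|SV\|_2^2\ge y_0\|(I-P)S\|_2^2\ge c\,F_0(Z).\tag{23}$$

By (21), the trajectory lies in $\mathcal U$ on $[0,T]$. By (21) and Weyl's inequality, $\mathcal U$ also contains the $\|\cdot\|_2$-ball of radius $r_0=\frac12\sqrt{\delta_1y_0}$ around $W(T)$. While the trajectory stays in this ball, (3) and (23) give
$$\frac d{dt}\sqrt{F_0(Z)}\le-\frac{\sqrt c}2\,\|\dot W\|_2 .$$
Its length after time $T$ is therefore at most $2\sqrt{F_0(Z(T))/c}$, which is at most $C/\sqrt T$ by (20).

Now choose $T$ so that $C/\sqrt T<r_0$. This fixes $\delta$ and $\kappa_0$. The trajectory never leaves the ball, so (22) and (23) hold for all $t\ge0$. Inequality (22) is the lower bound on the test error. Inequality (23) and identity (3) give $F_0(Z(t))\le F_0(Z(0))\,e^{-ct}$. ∎
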